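# THE METHOD NOISE OF NONLOCAL MEANS: SHARP ORDERS AND GENERIC DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoising filter is expected to return its input when the filtering parameter $h$ tends to zero. We ask whether nonlocal means (NL-means) does so, for periodic images with values in $[0,1]$ and a Gaussian similarity window of fixed width. For the continuous formula the answer is negative: for a Baire-generic measurable image $u$, every image is the $L^2$ limit of $NL_hu$ along some sequence $h\to0$. We also determine the worst-case $L^2$ norm of the method noise $u-NL_hu$. For small $h$, its exact order is $h\log(1/h)$ on the unit Lipschitz and $BV$ balls, and $\min(1,h\log N)$ on digital images with a large number $N$ of pixels. It tends to zero uniformly on the images with $L^2$ modulus of continuity at most $\omega$ if and only if $\omega(r)\sqrt{\log(1/r)}\to0$. Averaging the restored patches, instead of keeping their central values, gives convergence for every image.

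**Key words.** image restoration, nonlocal means, method noise, differentiation of integrals, Baire category

**AMS subject classifications.** 62H35, 94A08, 28A15

## 1. Introduction.

**1.1. Images and NL-means.** Let $\Omega=\mathbb R^2/\mathbb Z^2$. An *image* is a measurable function $u:\Omega\to[0,1]$, extended periodically to the plane. The images form a complete metric space $\mathcal I$ for the $L^2$ distance. For $z\in\Omega$, we write $|z|$ for the distance to the origin, and we set
$$\omega_u(r)=\sup_{|z|\le r}\|u(\cdot+z)-u\|_2 .$$

Let $G_a$ be the Gaussian density with standard deviation $a\in(0,1]$. The squared distance between the patches centered at $x$ and $x+z$ is
$$d_u(x,z)=\int_{\mathbb R^2}G_a(t-x)\,|u(t+z)-u(t)|^2\,dt .$$
The NL-means filter of Buades, Coll, and Morel [2] is
$$NL_hu(x)=\frac1{Z(x)}\int_\Omega e^{-d_u(x,z)/h^2}\,u(x+z)\,dz,\qquad Z(x)=\int_\Omega e^{-d_u(x,z)/h^2}dz .$$
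A *digital image* has $N=n^2$ pixels, located on the grid $n^{-1}\mathbb Z^2$, with $an\ge1$. In that case the integrals above, and those defining norms, are replaced by $n^{-2}$ times the sums over the grid.

**1.2. Does the "method noise" vanish with $h$?** The authors of [2] proposed to judge a filter by its *method noise*, the difference between an image and its filtered version. They estimated it for the classical filters, obtaining for instance the order $h\sqrt{-\log h}$ for the neighborhood filter on Lipschitz images [2, Proposition 2.7]. For NL-means they displayed it but left it uncomputed [2, section 6.1].

The first thing to ask of a method noise is that it disappear when the filter is turned off. For Gaussian smoothing, total variation minimization, and wavelet thresholding, this holds in $L^2$ for every image. For NL-means it looks just as evident, since a small $h$ retains only patches which are almost equal to the reference patch. But the filter uses the *central value* of each patch, and the distance $d_u$ does not see a single point.

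For a fixed window $G_a$, we obtain the following answers.

- For a generic $u\in\mathcal I$, the images $NL_hu$ come arbitrarily close to *every* image as $h\to0$ (Theorem 4.1).
- The method noise tends to zero uniformly on a class $\{\omega_u\le\omega\}$ exactly when $\omega(r)\sqrt{\log(1/r)}\to0$ (Theorem 3.3).
- For small $h$, its worst-case order is $h\log(1/h)$ on the unit Lipschitz and $BV$ balls. It is $\min(1,h\log N)$ on digital images with $N$ large (Theorem 3.3).

For digital images and $h\le1$, we also prove the bound $Ch\log(eN)\sqrt{\log(e/h)}$, where $C$ does not depend on the window (Theorem 2.2).

**1.3. What is known.** The consistency theorem of [2] concerns a stationary random field observed on a growing domain. Error rates for noisy Hölder, cartoon, or textured images were obtained by Arias-Castro, Salmon, and Willett [1], Maleki, Narayan, and Baraniuk [6], and Jin, Grama, and Liu [5]. Duval, Aujol, and Gousseau [4] study the bias through a notion of regularity in patch space. Postec, Froment, and Vedel [9] single out the implicit hypothesis that similar patches have similar centers, and they test it on photographs. Our results say how far this hypothesis follows from the definition of the filter. We know of no earlier treatment for arbitrary images.

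Local averages can fail to converge in an infinite-dimensional Hilbert space, as Preiss showed [10]; Cérou and Guyader [3] drew the statistical consequences. In such examples one is free to design the measure. Here the measure, the distance, and the averaged function are all generated by the translates of one image, so those constructions do not apply. The form of Theorem 4.1 is modeled on Marcinkiewicz's theorem on universal difference quotients [7].

**1.4. What is left.** Our lower bounds are worst-case statements at very high resolution, with constants depending on $a$. They do not describe photographs. We do not study the optimal dependence on $a$. Finally, our condition on $\omega$ is optimal for *uniform* convergence on a class. We do not determine the weakest modulus which ensures convergence for each individual image.

**1.5. Plan of the paper.** Section 2 bounds the method noise of an arbitrary image. Section 3 shows that a faint texture can attract the weights of most pixels to one spot, and deduces the sharp orders. Section 4 proves generic divergence. Section 5 compares the filter with its version by blocks. One technical lemma is proved in the appendix.

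## 2. An upper bound for every image.

In this section $0<h\le1$, the image may be continuous or digital, and $C$ denotes absolute constants.

**2.1. The weights and their derivatives.** Set
$$f_z(t)=|u(t+z)-u(t)|^2,\qquad F(x,z)=\frac{d_u(x,z)}{h^2},\qquad w(x,z)=\frac{e^{-F(x,z)}}{Z(x)} .$$
The functions $F$ and $w$ are defined and smooth for all $x\in\mathbb R^2$, even in the digital case. Integrals in $x$ will always be Lebesgue integrals. We denote by $\langle\cdot\rangle$ the mean with respect to $w(x,z)\,dz$, and we put
$$L=1+\sup_x\log\frac1{Z(x)},\qquad \Lambda=\min\big(a^{-2},\log(e/h)\big).$$
For a digital image, the term $z=0$ gives
$$L\le1+\log N. \tag{2.1}$$
In the continuous case, the periodization of $G_a$ is at most $Ca^{-2}$. Keeping only $|z|\le r\le\frac12$ in $Z(x)$ therefore gives
$$L\le1+2\log(1/r)+Ca^{-2}h^{-2}\omega_u(r)^2. \tag{2.2}$$

The retained patches lie at squared distance $O(Lh^2)$ from the reference patch. This discrepancy can harm the central value only if it is concentrated near the center. For that to happen at most points, the weights must change quickly with $x$. We measure this change by
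$$S=D\log w=\langle DF\rangle-DF,\qquad I(x)=\langle|S|^2\rangle,\qquad\text{where } D=a\nabla_x .$$
Thus $I$ is the Fisher information of the weights, regarded as a family of densities indexed by $x$.

**LEMMA 2.1.** *The following estimates hold.*

(i) $|DF|\le C\sqrt\Lambda\,(F+1)$ *and* $|D^2F|\le C\Lambda(F+1)$.

(ii) $\langle(F+1)^3\mathbf 1_{F>2L}\rangle\le C$. *In particular,* $\langle F\rangle\le CL$ *and* $\langle F^2\rangle\le CL^2$.

(iii) $\int_\Omega I(x)\,dx\le C\Lambda L$.

*Proof.* (i) Let $\tau=(t-x)/a$ and
$$F_1=h^{-2}\int(1+|\tau|^2)\,G_a(t-x)f_z(t)\,dt .$$
Then $|D^2F|\le CF_1$, and $|DF|^2\le FF_1$ by the Cauchy–Schwarz inequality. It suffices to prove $F_1\le C\Lambda(F+1)$.

The part of $F_1$ where $|\tau|^2\le8\log(e/h)$ is at most $9\log(e/h)F$. Since $f_z\le1$, the remaining part is at most $Ch^{-2}e^{-2\log(e/h)}\le C$.

Next, if $t\in[-\frac12,\frac12]^2$, $k\in\mathbb Z^2$, and $|t+k|>2$, then $G_a(t+k)\le G_a(t)e^{-|t+k|^2/4}$. Hence the periodization of $(1+|t|^2/a^2)G_a(t)$ is at most $Ca^{-2}$ times that of $G_a$. Since $f_z$ is periodic, $F_1\le Ca^{-2}F$.

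(ii) We have $w\le e^{L-F}$, which is at most $e^{-F/2}$ when $F>2L$.

(iii) Differentiation gives
$$D^2\log Z=\langle S\otimes S\rangle-\langle D^2F\rangle. \tag{2.3}$$
The trace of the left-hand side has zero integral, by periodicity. Thus $\int I=\int\langle\operatorname{tr}D^2F\rangle$, and we apply (i) and (ii). ∎

**2.2. From the patch to its center.** In universal coding, the envelope of a family of densities is controlled by its Fisher information [11]. We use a local and nonasymptotic form of this idea.

**THEOREM 2.2 (method noise estimate).** *For every continuous or digital image and every $0<h\le1$,*
$$\|u-NL_hu\|_2\le C\,hL\sqrt\Lambda,$$
*where $C$ is an absolute constant.*

*Proof.* Let $W=w+|Dw|+|D^2w|$. We have $Dw=wS$ and $D^2w=w(S\otimes S-D^2F-D^2\log Z)$. By (2.3) and Lemma 2.1,
$$W\le Cw\big(|S|^2+I+\Lambda(F+L)\big). \tag{2.4}$$

A smooth function of one variable satisfies $|g(t)|\le a^{-1}\int_t^{t+a}(|g|+a|g'|)$. Applying this in each coordinate yields
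$$w(t,z)\le\frac C{a^2}\int_{t+[0,a]^2}W(x,z)\,dx\le C\int_{\mathbb R^2}G_a(t-x)W(x,z)\,dx .$$
By Jensen's inequality, followed by Fubini's theorem and periodicity,
$$\|u-NL_hu\|_2^2\le\iint_{\Omega\times\Omega} w(t,z)f_z(t)\,dt\,dz\le Ch^2\iint_{\Omega\times\Omega}F(x,z)W(x,z)\,dx\,dz .$$

Where $F>2L$, Lemma 2.1 gives $|S|^2\le C\Lambda F^2$. Hence $\langle F|S|^2\rangle\le2LI+C\Lambda$. Using (2.4), the last double integral is at most
$$C\int_\Omega\big(LI(x)+\Lambda L^2\big)\,dx\le C\Lambda L^2 .\qquad∎$$

For digital images, (2.1) gives the bound announced in the introduction. By comparison, estimating the central pixel by the whole patch distance loses a factor $an$, the width of the window in pixels. The proof is unchanged if $dz$ is replaced by another probability measure on the displacements. With a search window containing $z=0$, one may therefore replace $N$ by the number of pixels in that window.

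## 3. Faint textures and sharp orders.

From now on $a$ is fixed, we write $G=G_a$, and constants may depend on $a$. Convolution by $G$ multiplies $\cos(2\pi jt_1)$ by $\gamma_j=e^{-2\pi^2a^2j^2}$.

**3.1. A texture acts as a potential.** A white noise of constant variance adds the same amount, on average, to the distances between distinct patches [2, section 5.1]. If its variance is a function $s(t)$, it adds $G*s(x)+G*s(x+z)$ instead. The weights then move toward places where $s$ is small. This is an instance of the drift toward dense regions of patch space described in [12].

We use a deterministic substitute for white noise. Let $q(t)=t_1^2$ for $|t_1|\le\frac12$, extended periodically, and let
$$\phi_M=\sqrt2\cos(Mq).$$
Denote by $\|\cdot\|_*$ the sum of the sup norm and the Lipschitz constant.

**LEMMA 3.1.** *Let $b,\sigma$ be Lipschitz functions on $\Omega$, and let $|z_1|\ge M^{-1/2}$. Then*
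$$\big|d_{b+\sigma\phi_M}(x,z)-d_b(x,z)-G*\sigma^2(x)-G*\sigma^2(x+z)\big|\le C(\|b\|_*+\|\sigma\|_*)^2M^{-1/2}.$$
*If $b$ is only bounded and measurable, the left-hand side tends to zero as $M\to\infty$, for every $x$ and every $z$ with $z_1\neq0$.*

*Proof.* Set $\tilde q=q(\cdot+z)$ and expand the square. The difference is a sum of integrals $\int_\Omega g\cos(M\psi)$, where $\|g\|_*\le C(\|b\|_*+\|\sigma\|_*)^2$ and $\psi$ is one of
$$q,\quad\tilde q,\quad2q,\quad2\tilde q,\quad q+\tilde q,\quad\tilde q-q .$$
Cut the circle of the variable $t_1$ at the corners of $q$ and $\tilde q$. On each piece, the first five phases satisfy $\psi''\ge2$. Van der Corput's lemma [13, Chapter VIII] bounds the corresponding integrals by $C\|g\|_*M^{-1/2}$. The last phase is affine on each piece, with slope at least $2|z_1|$ in absolute value. Integration by parts gives $C\|g\|_*/(M|z_1|)$.

The second assertion follows by approximating $b$ in $L^2$, since $b\mapsto\sqrt{d_b(x,z)}$ is a seminorm bounded by $C\|b\|_2$. ∎

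**3.2. A spot which attracts the weights.** We now place a bright spot at the minimum of the potential. The filter is defined for any bounded function, and
$$NL_h\big(\tfrac12+hU\big)=\tfrac12+h\,NL_1U. \tag{3.1}$$

**PROPOSITION 3.2.** *For every sufficiently large $\ell$, there is a function $U$ on $\Omega$ with*
$$\|U\|_\infty\le\ell,\qquad\|U\|_2\le C\sqrt\ell,\qquad \operatorname{Lip}(U)\le e^{31\ell},$$
*such that $NL_1U(x)-U(x)\ge c\ell$ whenever $|x|\ge\frac14$. The same inequality holds for the digital filter applied to the samples of $U$, provided $n\ge e^{60\ell}$.*

*Proof.* Let $\alpha>0$ be a small constant, and set
$$s(t)=3-\cos2\pi t_1-\cos2\pi t_2,\qquad b(t)=\alpha\ell\min\big(1,(2-\sqrt\ell\,|t|)_+\big),$$
$$U=b+\sqrt{\ell s}\,\phi_M,\qquad M=e^{30\ell}.$$
The three norm bounds are immediate, and $\|b\|_2^2\le4\pi\alpha^2\ell$.

We have $8\gamma_1|y|^2\le G*s(y)-G*s(0)\le20\gamma_1|y|^2$. The function $G*b^2$ is even, and both it and its second derivatives are $O(\alpha^2\ell)$. For small $\alpha$, the potential $V=\ell\,G*s+G*b^2$ therefore satisfies
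$$V\le6\ell,\qquad4\gamma_1\ell|y|^2\le V(y)-V(0)\le24\gamma_1\ell|y|^2 .$$

Let $|x|\ge\frac14$ and $y=x+z$. Then
$$d_b(x,z)=G*b^2(x)+G*b^2(y)-2\int G(t-x)b(t)b(t+z)\,dt .$$
The last integral is nonnegative and $O(\alpha^2\ell)$. It vanishes unless $|z|\le4/\sqrt\ell$, in which case $|y|\ge\frac18$. For small $\alpha$ it is thus at most $\gamma_1\ell|y|^2$. Lemma 3.1 now shows that, outside the strip $|z_1|<M^{-1/2}$,
$$2\gamma_1\ell|y|^2-1\le d_U(x,z)-V(x)-V(0)\le24\gamma_1\ell|y|^2+1. \tag{3.2}$$

Multiply all the unnormalized weights by $e^{V(x)+V(0)}\le e^{12\ell}$. The strip has total weight $O(e^{-3\ell})$. By (3.2), its complement has weight at most $C/\ell$, while the disc $|y|\le\ell^{-1/2}$ has weight at least $c/\ell$. A fixed fraction of the weight therefore falls where $b=\alpha\ell$. Since $b\ge0$ and $b(x)=0$,
$$NL_1U(x)-U(x)\ge c\alpha\ell-2\sqrt{10\ell},$$
which proves the claim.

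In the digital case, passing to Riemann sums changes $d_U$ by $O(\ell e^{31\ell}/n)=o(1)$. The estimates for the strip, the disc, and the Gaussian integral hold for the corresponding sums as well. ∎

**3.3. The worst-case method noise.** By a *modulus* we mean a nondecreasing subadditive function $\omega\ge0$ with $\omega(0+)=0$. The notation $\asymp$ means that the ratio of the two sides lies between two positive constants depending only on $a$.

**THEOREM 3.3.** *Fix $a\in(0,1]$. There are $h_0>0$ and $N_0$ such that the following statements hold.*

(i) *For $h\le h_0$ and $N\ge N_0$, the supremum of $\|u-NL_hu\|_2$ over digital images with $N$ pixels is $\asymp\min(1,h\log N)$.*

(ii) *For $h\le h_0$, its supremum over images with Lipschitz constant at most $1$ is $\asymp h\log(1/h)$. The same is true over images with total variation at most $1$.*

(iii) *For any modulus $\omega$,*
$$\lim_{h\to0}\ \sup_{u\in\mathcal I,\ \omega_u\le\omega}\|u-NL_hu\|_2=0\quad\Longleftrightarrow\quad\lim_{r\to0}\omega(r)\sqrt{\log(1/r)}=0 .$$

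*Proof.* Theorem 2.2 gives the upper bound $ChL$. For the lower bounds we take $u=\frac12+hU$, with $U$ from Proposition 3.2. This is an image if $h\ell\le\frac12$, and by (3.1) its method noise has norm at least $ch\ell$.

(i) Use (2.1) and the trivial bound $1$. Conversely, take $\ell=\min(\frac1{60}\log n,\frac1{2h})$.

(ii) The first class is contained in the second, on which $\omega_u(r)^2\le r$. Use (2.2) with $r=h^2$. Conversely, take $\ell=\frac1{31}\log(1/h)$.

(iii) Fix $\theta>0$ and take $r=e^{-\theta/h}$ in (2.2). Then
$$hL\le h+2\theta+C\theta^{-1}\omega(r)^2\log(1/r).$$
Letting $h\to0$ and then $\theta\to0$ proves sufficiency.

If the condition fails, there are $c_1>0$ and arbitrarily small $r_0$ such that $\omega(r_0)\ge c_1/\sqrt\ell$, where $\ell=\frac1{40}\log(1/r_0)$. Take $h=\theta/\ell$, with $\theta$ small and fixed. For $r\ge r_0$,
$$\omega_u(r)\le C\theta/\sqrt\ell\le\omega(r).$$
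For $r<r_0$ and $\ell$ large, subadditivity gives
$$\omega(r)\ge\frac{r\,\omega(r_0)}{2r_0}\ge re^{31\ell}\ge\omega_u(r).$$
So $u$ belongs to the class, while its method noise has norm at least $c\theta$. ∎

In particular, $NL_hu\to u$ in $L^2$ for every image in $BV$ or in a Sobolev space of positive order. For binary images, the condition in (iii) is the Dini–Lipschitz condition for the $L^1$ norm.

## 4. Generic images.

The images of section 3 change with $h$. We now show that a single image can defeat the filter, and that most images do.

**THEOREM 4.1 (generic divergence).** *Fix $a\in(0,1]$. There is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal I$ with the following property. For every $u\in\mathcal G$ and every $v\in\mathcal I$, there is a sequence $h_j\to0$ such that $NL_{h_j}u\to v$ in $L^2$.*

We must perturb a given image $u_0$ slightly so that the filter returns $v$. One spot no longer suffices, because $u_0$ itself penalizes long displacements. We shall instead write $v$ on a sparse family of thin stripes, and add textures which lead each point to a nearby stripe.

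**4.1. Reduction to a finite choice.** The next lemma reduces the filter to a choice among finitely many horizontal displacements,
$$H=\{(j/n,0):0\le j<n\}\subset\Omega .$$
Here $n$ is an auxiliary integer; all images in this section are defined on the whole of $\Omega$.

Let $u_1$ be an image of bounded variation, and let $s$ be a positive Lipschitz function. Let $(X(t))_{t\in\Omega}$ be centered random variables with $|X(t)|\le A$. Assume that, for each $z\in H$, the covariance
$$R_z(t)=\mathbb E[X(t)X(t+z)]$$
is continuous and nonnegative. Assume also that $R_0$ is a constant with $2R_0>\max s$. Define
$$\Phi(x,z)=d_{u_1}(x,z)-2\,G*R_z(x)+G*s(x+z),\qquad z\in H, \tag{4.1}$$
and put $\beta=A+\sqrt{2\max s}$.

**LEMMA 4.2.** *Let $v\in\mathcal I$, let $\theta>0$, and let $E\subset\Omega$ be measurable. Suppose that, for every $x\in E$ and every minimizer $z\in H$ of $\Phi(x,\cdot)$, the function $u_1$ is continuous at $x+z$ and*
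$$|u_1(x+z)-v(x)|\le\theta .$$
*Then there are a function $u$ and a number $0<h<\theta$ such that*
$$\|u-u_1\|_\infty\le\beta,\qquad\|NL_hu-v\|_{L^2(E)}\le2\theta+\beta .$$

The proof is given in the appendix.

**4.2. Hiding one image in another.**

**PROPOSITION 4.3.** *Let $0<\theta<\frac14$. Let $u_0,v$ be trigonometric polynomials with values in $[\theta,1-\theta]$, and assume $\hat u_0(1,0)\ne0$. Then there are $u\in\mathcal I$ and $0<h<\theta$ such that*
$$\|u-u_0\|_2\le2\theta,\qquad\|NL_hu-v\|_2\le6\theta .$$

*Proof.* We identify a horizontal displacement $(z,0)$ with $z\in(-\frac12,\frac12]$, and we set $\delta=\theta^2/100$. We choose parameters $\varepsilon,\kappa,J,m,k$, in this order, and put $n=2Jk$. The symbol $o(\cdot)$ refers to $k\to\infty$ and is uniform in $x$ and $z$. We denote the Fejér kernels by
$$K_j(z)=1+2\sum_{i=1}^j\Big(1-\frac i{j+1}\Big)\cos2\pi iz .$$

*Step 1. A slope makes the zero displacement unattractive.* Take $j$ such that $K_j\le\frac12$ outside $(-\theta^2,\theta^2)$. Since no Fourier coefficient of $G$ vanishes, there is a trigonometric polynomial $s_0(t_1)\ge1$ such that $V_0=G*s_0$ satisfies $V_0'=K_j-1$. Set
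$$\Psi_0(x,z)=d_{u_0}(x,z)+\varepsilon V_0(x_1+z)-\varepsilon V_0(x_1),\qquad E_0=\{2\theta^2\le x_1\le1-2\theta^2\}.$$

The periodization of $G$ is bounded below, and $\hat u_0(1,0)\neq0$. Hence $cz^2\le d_{u_0}(x,z)\le Cz^2$, with constants depending on $u_0$. For $x\in E_0$ it follows that

- $\Psi_0\le Cz^2-\varepsilon z/2$ if $0\le z\le\theta^2$;
- $\Psi_0\ge0$ if $-\theta^2\le z\le0$;
- $\Psi_0\ge cz^2-C'\varepsilon|z|$ for all $z$.

For small $\varepsilon$, we thus obtain $g=\varepsilon^2/(64C)$ and an interval $\Gamma=[\zeta_-,\zeta_+]$, with $0<\zeta_-<\zeta_+=O(\varepsilon)$, such that for all $x\in E_0$,
$$\min_z\Psi_0(x,z)\le-4g,\qquad\Psi_0(x,z)\ge-g\quad\text{for }z\notin\Gamma. \tag{4.2}$$
Fix $\varepsilon$ so small that, in addition, $\zeta_+<\frac14$, $\varepsilon(\max s_0+2)\le\delta$, and $|v(x+z)-v(x)|\le\theta$ for all $x$ and all $z\in\Gamma$.

*Step 2. A texture penalizes the periods of the stripes.* Call $z\in H$ *aligned* if $2kz\in\mathbb Z$. Such displacements will map the stripes onto themselves, and we must prevent the filter from choosing them.

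Take a new index $j$ such that $K_j\le\frac12$ on $\Gamma$. With independent uniform phases $\vartheta_i$, let
$$\xi(t)=\sum_{i=1}^j\sqrt{2\Big(1-\frac i{j+1}\Big)}\cos(2\pi it_1+\vartheta_i).$$
Its covariance is $\rho(z)=(K_j(z)-1)/2$, which is at most $-\frac14$ on $\Gamma$. Fix $\kappa>0$ such that $\kappa\,\xi^2\le\min(\delta,g/8)$ always.

Define $X_1(t)$ by multiplying $\sqrt\kappa\,\xi(t)$ by a symmetric random sign, drawn independently for each class of $t$ modulo $(\frac1{2k},0)$. For $z\in H$, the covariance of $X_1$ is $\kappa\rho(z)$ if $z$ is aligned, and zero otherwise.

*Step 3. The stripes.* Let
$$\Sigma=\Big\{t:\ t_1\in\big[0,\tfrac1n\big)+\tfrac1{2k}\mathbb Z\Big\},$$
a set of measure $1/J$. Put $u_1=v$ on $\Sigma$ and $u_1=u_0$ elsewhere. Define $\Psi_1$ like $\Psi_0$, with $u_1$ in place of $u_0$.

If $z\in H$ is not aligned, then $t$ and $t+z$ cannot both belong to $\Sigma$. Therefore
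$$|u_1(t+z)-u_1(t)|^2=f^0_z(t)+\mathbf 1_\Sigma(t)f^1_z(t)+\mathbf 1_\Sigma(t+z)f^2_z(t),$$
where
$$f^0_z=|u_0(\cdot+z)-u_0|^2,\quad f^1_z=|u_0(\cdot+z)-v|^2-f^0_z,\quad f^2_z=|v(\cdot+z)-u_0|^2-f^0_z .$$
For all real $z$, define
$$\bar f_z=f^0_z+\frac{f^1_z+f^2_z}J+\varepsilon s_0(\cdot+z)-\varepsilon s_0,\qquad\Psi(x,z)=G*\bar f_z(x).$$

The frequencies of $\mathbf 1_\Sigma-1/J$ are nonzero multiples of $(2k,0)$. The functions $f_z^1,f_z^2$ are trigonometric polynomials of some fixed degree $d$. Since $\sum_{j\ge1}\gamma_{2kj-d}=o(\gamma_k)$, we obtain
$$\Psi_1(x,z)=\Psi(x,z)+o(\gamma_k)\qquad\text{for nonaligned }z\in H. \tag{4.3}$$

For all $z$, both $\Psi_1-\Psi_0$ and $\Psi-\Psi_0$ are $O(1/J)$, uniformly in $k$. Fix $J\ge\theta^{-2}$ so large that
$$|\Psi_1-\Psi_0|,\ |\Psi-\Psi_0|\le\tfrac14\min(g,\kappa). \tag{4.4}$$
Let $B>0$ bound the first two derivatives of $\bar f_z(t)$ with respect to $z$. It does not depend on $k$.

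*Step 4. A second texture creates exact ties.* Fix $m\ge\max(12,1/\zeta_-)$ so large that $r=4BJ/m$ satisfies $2r\le\min(\delta,g/4)$. Let $k\ge m^2$ be a multiple of $m$. For $1\le i\le m/3$, define
$$P_i=\Big\{\frac im+\frac jn:\ 0<j<2J,\ j\ne J\Big\}.$$
These are disjoint sets of nonaligned displacements in $(0,\frac12)$. Their union $P$ has at most $Jm$ elements. For $z\in P_i$, set
$$c_z=\tfrac12(\bar f_z-\bar f_{i/m})+B/m^2 .$$
Then $|c_z|\le2B/m^2$, so that $2|P|\,|c_z|\le r$. Moreover,
$$\Psi(x,z)-2\,G*c_z(x)=\Psi(x,i/m)-2B/m^2\qquad(z\in P_i). \tag{4.5}$$

We construct a field having the $c_z$ as covariances. Draw $\zeta$ uniformly in $P$. Given $\zeta$, draw mutually independent signs $\eta_t$ and $\sigma_t$, with means $0$ and $2|P|c_\zeta(t-\zeta)/r$, respectively. Put
$$X_2(t)=\sqrt{r/2}\,\big(\eta_t+\sigma_t\eta_{t-\zeta}\big).$$
This field is centered, has variance $r$, and satisfies $X_2^2\le2r\le\delta$. Since $P\cap(-P)=\emptyset$, expanding the product shows that its covariance $R'_z$ equals $c_z$ for $z\in P$. It vanishes for $z\in H\setminus(P\cup-P\cup\{0\})$. In all cases $|R'_z|\le r$.

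*Step 5. A ripple breaks the ties.* Let $X=X_0+X_1+X_2$, with independent summands, where $X_0=\pm\sqrt{2\delta}$ is a symmetric variable which does not depend on $t$. Let
$$s(t)=\varepsilon s_0(t_1)+\varepsilon-\varepsilon\cos2\pi k\big(t_1-\tfrac1{2n}\big).$$
Then $R_z\ge0$, $2R_0\ge4\delta>\max s$, and we may take $\beta<5\sqrt\delta<\theta$. After subtracting a term independent of $z$, the cost (4.1) becomes
$$\Phi=\Psi_1-2\kappa\rho(z)\mathbf 1_{\{2kz\in\mathbb Z\}}-2\,G*R'_z(x)-\varepsilon\gamma_k\cos2\pi k\big(x_1+z-\tfrac1{2n}\big).$$

Let $x\in E_0$ and $\psi_*=\min_z\Psi(x,z)$. By (4.2) and (4.4), we have $\psi_*\le-3g$, and this minimum is attained in $\Gamma$. We distinguish four cases for $z\in H$.

- If $z\notin\Gamma$, then $\Phi\ge-\frac74g-o(1)$.
- If $z\in\Gamma$ is aligned, then $R'_z=0$, $\Psi_1\ge\Psi-\kappa/2$, and $-2\kappa\rho(z)\ge\kappa/2$. Hence $\Phi\ge\psi_*-o(1)$.
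- If $z\in\Gamma\setminus P$ is not aligned, then $\Phi\ge\psi_*-o(1)$ by (4.3).
- If $z\in P_i$, then (4.3) and (4.5) give

$$\Phi=\Psi(x,i/m)-\frac{2B}{m^2}-\varepsilon\gamma_k\Big(\cos2\pi k\big(x_1+z-\tfrac1{2n}\big)+o(1)\Big). \tag{4.6}$$

Some $i/m$, with $1\le i\le m/3$, lies within $\frac1{2m}$ of a minimum point of $\Psi(x,\cdot)$. Taylor's formula gives $\Psi(x,i/m)\le\psi_*+B/(8m^2)$. For large $k$ we therefore have $\min_H\Phi\le\psi_*-B/m^2$, and every minimizer belongs to $P\cap\Gamma$.

It remains to locate the minimizer inside a set $P_i$. Let
$$E=\{x\in E_0\setminus\Sigma:\ \operatorname{dist}(nx_1,\mathbb Z)\ge\theta^2\},\qquad\text{so that }|\Omega\setminus E|\le7\theta^2 .$$
For $x\in E$, the $2J$ points $x_1+i/m+j/n$, $0\le j<2J$, are equally spaced modulo $1/k$. Exactly one lies in $(0,1/n)$ modulo $1/k$, and it corresponds to an interior point of $\Sigma$. Its displacement is not aligned, because $x\notin\Sigma$, and so belongs to $P_i$.

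At this point the cosine in (4.6) exceeds its values at the other points by at least
$$\cos\frac{\pi(1/2-\theta^2)}J-\cos\frac{\pi(1/2+\theta^2)}J>0 .$$
This gap does not depend on $k$. For large $k$, this point is thus the unique minimizer in $P_i$.

Consequently, for $x\in E$, every minimizer $z$ of $\Phi(x,\cdot)$ belongs to $\Gamma$ and places $x+z$ in the interior of $\Sigma$. There $u_1=v$, and $|v(x+z)-v(x)|\le\theta$. Lemma 4.2 provides $u$ and $h$. Since $\beta<\theta$, the function $u$ is an image, and
$$\|u-u_0\|_2\le J^{-1/2}+\beta\le2\theta,\qquad\|NL_hu-v\|_2\le3\theta+\sqrt7\,\theta\le6\theta .\qquad∎$$

**4.3. Proof of Theorem 4.1.** Trigonometric polynomials with values in $(0,1)$ are dense in $\mathcal I$. So are those which also satisfy $\hat u_0(1,0)\ne0$. Choose a countable dense family $\mathcal V$ of the former, and set
$$O_{v,j}=\big\{u\in\mathcal I:\ \|NL_hu-v\|_2<1/j\ \text{ for some }0<h<1/j\big\},\qquad v\in\mathcal V,\ j\ge1 .$$

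On $\mathcal I$ we have $\sup|d_u-d_{u'}|\le C\|u-u'\|_2$. Hence $NL_h$ is continuous for each fixed $h$, and $O_{v,j}$ is open. It is dense by Proposition 4.3, applied with arbitrarily small $\theta$.

By Baire's theorem, the intersection $\mathcal G$ of these sets is a dense $G_\delta$. For $u\in\mathcal G$, the set of limit points of $NL_hu$ as $h\to0$ is closed and contains $\mathcal V$. It is therefore all of $\mathcal I$. ∎

Taking $v=0$ and $v=1$ and passing to subsequences, we see that a generic image satisfies
$$\liminf_{h\to0}NL_hu(x)=0,\qquad\limsup_{h\to0}NL_hu(x)=1\qquad\text{for almost every }x .$$

## 5. Discussion and comparison.

**5.1. Pixels and blocks.** A version by blocks was proposed in [2, section 5.5.2] as an acceleration. It restores whole patches and averages the estimates which cover each point. With the window $G$ used for both comparison and averaging, it reads
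$$NB_hu(t)=\int_{\mathbb R^2}G(t-x)\int_\Omega w(x,z)\,u(t+z)\,dz\,dx .$$

**PROPOSITION 5.1.** *Every $u\in\mathcal I$ satisfies $\|u-NB_hu\|_2\le h\sqrt L$, and $NB_hu\to u$ in $L^2$ as $h\to0$.*

*Proof.* Jensen's inequality gives $\|u-NB_hu\|_2^2\le h^2\int_\Omega\langle F\rangle\,dx$. The relative entropy $\langle\log w\rangle=-\langle F\rangle-\log Z$ is nonnegative, so $\langle F\rangle\le L$. By (2.2), $\limsup_{h\to0}h^2L\le C\omega_u(r)^2$ for every $r\le\frac12$. Finally, $\omega_u(r)\to0$ as $r\to0$. ∎

The two filters use the same weights. In Theorem 4.1, the restored patches thus converge in mean square to the original ones, while their centers form an arbitrary picture.

**5.2. Comparison with the neighborhood filter.** On the unit Lipschitz ball, Proposition 5.1 and (2.2) give the order $h\sqrt{-\log h}$ for the block filter. This is the estimate obtained in [2] for the neighborhood filter. By Theorem 3.3, no such uniform estimate holds for the pixelwise filter.

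The extra factor has a geometric meaning. The weights can change over a distance of order $L^{-1/2}$. A squared patch discrepancy of order $Lh^2$ can therefore be concentrated on an area of order $1/L$, where its amplitude is $Lh$. Theorem 2.2 shows that, in mean square, nothing worse can happen.

## Appendix. Proof of Lemma 4.2.

We first turn $X$ into a texture. Let $\nu\ge3n$ be a multiple of $n$, and divide $\Omega$ into squares of side $1/\nu$. Translation by $H$ partitions these squares into $\nu^2/n$ orbits. For each orbit take an independent copy of $X$, and give each square the value of that copy at its lower left corner. Call the resulting function $X_\nu$, and set
$$u_\nu=u_1+X_\nu,\qquad\Phi_\nu(x,z)=d_{u_\nu}(x,z)-2R_0+G*s(x+z),\qquad z\in\Omega .$$
Since $X$ is centered,
$$\mathbb E\,\Phi_\nu(x,z)=d_{u_1}(x,z)-2\int G(t-x)\,\mathbb E[X_\nu(t)X_\nu(t+z)]\,dt+G*s(x+z).$$

Changing the copy on one orbit changes $\Phi_\nu(x,z)$ by $O(\nu^{-2})$, with $n$ fixed. McDiarmid's inequality [8] states that a function of independent variables, with bounded differences $b_i$, deviates from its mean by more than $\lambda$ with probability at most $2\exp(-2\lambda^2/\sum b_i^2)$. Here it gives
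$$\mathbb P\big(|\Phi_\nu(x,z)-\mathbb E\,\Phi_\nu(x,z)|>\nu^{-1/2}\big)\le2e^{-c\nu}.$$
The total variation of $u_\nu$ is $O(\nu)$, so $\Phi_\nu$ is $O(\nu)$-Lipschitz in $(x,z)$. Take a union bound over a grid of mesh $\nu^{-2}$ in $\Omega\times\Omega$. We can then fix, for each large $\nu$, a realization such that $\sup|\Phi_\nu-\mathbb E\,\Phi_\nu|\to0$.

Distances between displacements are now measured in the sup norm. As $\nu\to\infty$, the following estimates hold uniformly.

- If $z\in H$, then $\Phi_\nu(x,z)=\Phi(x,z)+o(1)$, by continuity of $R_z$.
- If $z$ is at distance at least $1/\nu$ from $H$, then $t$ and $t+z$ lie in different orbits. Their covariance vanishes, and $\Phi_\nu(x,z)\ge-o(1)$.
- If $z$ is at distance less than $1/\nu$ from $z_0\in H$, the covariance is either zero or $R_{z_0}(t)+o(1)$. Since $R_{z_0}\ge0$, we get $\Phi_\nu(x,z)\ge\Phi(x,z_0)-o(1)$.

Now $\Phi(x,0)=G*s(x)-2R_0<0$, and $H$ is finite. For fixed $x$ and large $\nu$, every minimizer of $\Phi_\nu(x,\cdot)$ on $\Omega$ therefore lies within $1/\nu$ of a minimizer of $\Phi(x,\cdot)$ on $H$.

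Let $T_{\nu,h}(x)$ be the mean of $u_1(x+z)$ for the probability density proportional to $e^{-\Phi_\nu(x,z)/h^2}$. Since $\Phi_\nu(x,\cdot)$ is continuous, this density concentrates near its minimizers as $h\to0$. The hypothesis of the lemma gives
$$\limsup_{\nu\to\infty}\ \limsup_{h\to0}\ |T_{\nu,h}(x)-v(x)|\le\theta\qquad(x\in E).$$

Finally, let $u=u_\nu+\sqrt s\,\phi_M$, so that $\|u-u_1\|_\infty\le\beta$. By Lemma 3.1, as $M\to\infty$,
$$d_u(x,z)\longrightarrow\Phi_\nu(x,z)+2R_0+G*s(x)\qquad\text{whenever }z_1\ne0 .$$
The last two terms do not depend on $z$. By dominated convergence, the NL-means weights of $u$ converge in $L^1(dz)$ to the density defining $T_{\nu,h}$. Hence
$$\limsup_{M\to\infty}|NL_hu(x)-T_{\nu,h}(x)|\le\beta .$$

All these functions are uniformly bounded. Taking $h$ along a sequence and applying the reverse Fatou lemma three times, we obtain
$$\limsup_{\nu\to\infty}\ \limsup_{h\to0}\ \limsup_{M\to\infty}\ \|NL_hu-v\|_{L^2(E)}\le\theta+\beta .$$
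It suffices to choose $\nu$, then $h<\theta$, and then $M$. ∎
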